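\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title[Universality of M-estimators in total variation]{Universality of robust M-estimators in total variation\\ and the square-root threshold for block dependency}
\author{Claude}
\date{Autonomous unpublished manuscript}

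\begin{document}

\begin{abstract}
We compare the law of a regularized M-estimator, as a whole $p$-dimensional vector, with its law under Gaussian covariates, when $p$ is proportional to the sample size $n$. The covariates are sub-Gaussian, consist of independent blocks of size at most $d$, and contain a small Gaussian component. Under a symmetry condition, we prove that the total variation distance between the two laws is $O(d\,n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. Neither the loss nor the strongly convex regularizer has to be smooth, and for Lipschitz losses the noise needs no moments. The result covers Huber, least absolute deviation and quantile regression with ridge or elastic net penalties. It makes every statistic of the estimator universal, including the fluctuations of its error and the set of selected variables. A lower bound matches the rate up to $n^{\varepsilon}$, so the critical block size has exponent $1/2$. The proof rests on an exact change of variables that absorbs one observation into the others.
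\end{abstract}
\maketitle

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed pairs in $\R^p\times\R$ with
\begin{equation}\label{eq:model}
Y_i=X_i^\top\theta_0+\xi_i ,
\end{equation}
where $\theta_0$ is deterministic and $\xi_i$ is independent of $X_i$. For a convex loss $\ell$ and a convex regularizer $R$, the M-estimator is
\begin{equation}\label{eq:est}
\hat\theta_{\bX}=\argmin_{\theta\in\R^p}\Big\{\sum_{i=1}^n\ell(Y_i-X_i^\top\theta)+R(\theta)\Big\}.
\end{equation}
We ask whether an observer who sees all $p$ coordinates of $\hat\theta_{\bX}$ can tell that the covariates were not Gaussian, and how the answer depends on the dependence among them.

When $p$ and $n$ are comparable, much of the exact theory of \eqref{eq:est} is developed for Gaussian covariates \cite{BM,DM,TAH}. Universality theorems carry parts of it to other designs. They treat the optimal value and the test error \cite{KM,MS}, averages over the coordinates of the estimator \cite{EK,HS}, or individual coordinates \cite{Han}.

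Lahiry and Sur \cite{LS} proved such theorems for the Lasso and ridge regression under block dependence, with blocks of size $d=o((n/\log n)^{1/5})$. Tsuda and Imaizumi \cite{TI}, whose paper is our starting point, treated general losses and covariances and reached $d=o(n^{1/4})$ up to logarithms. They show that $\hat\theta_{\bX}$ avoids any set on which the Gaussian objective exceeds its minimum by a sufficient margin. This concerns events of probability near zero or one. Their experiments point to something stronger. They compare quantiles of the estimation error, which are determined by its fluctuations, and find agreement even when $d$ is comparable to $p$. Two questions arise: is the law of the estimator itself universal, and up to which block size?

We answer both for smoothed designs. If $\bG$ is the Gaussian design with the same covariance as $\bX$, Theorem \ref{thm:main} gives
\[
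\sup_{S\subset\R^p\text{ Borel}}\big|\Pr(\hat\theta_{\bX}\in S)-\Pr(\hat\theta_{\bG}\in S)\big|\lesssim n^{\varepsilon}\,\frac{d}{\sqrt n}.
\]
Theorem \ref{thm:sharp} shows that the order $d/\sqrt n$ is correct. It also shows that the two laws of the estimation error can become asymptotically singular as soon as $d\gg\sqrt n$. Hence the agreement seen in \cite{TI} for large blocks cannot persist in general.

The proof replaces the observations one at a time, as in Lindeberg's method \cite{Cha}. The test function is an arbitrary indicator, so it cannot be expanded. Instead, we move the other observations so that they reproduce the estimator exactly without the one being replaced. The leading term of the resulting likelihood ratio is a Gaussian divergence, and this saves a factor $n^{-1/2}$. No bound on second or higher derivatives of $\ell$ or $R$ is used.

The closest recent results are those of Louart \cite{Lou} and Zhang et al.\ \cite{ZLTL}, both under a Poincar\'e inequality. The first is a central limit theorem for one linear functional of an estimator with a smooth loss and a quadratic penalty. The second identifies the mean, the prediction variance and the law of a test score for nonsmooth penalties, and leaves support statistics open. Our conclusion concerns all statistics at once. Our hypotheses are not weaker than those of the works above. In particular, \cite{TI} asks only for moments of individual coordinates, and we do not cover the Lasso without a ridge term.

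Several ingredients come from elsewhere. Absorbing one record into a random linear term is the idea behind objective perturbation in differential privacy \cite{CMS}; here that term has to be found inside the design. The change of variables is of Kac--Rice type, as in \cite{AMS}. The variance bound for Gaussian divergences is classical \cite{Nua} and was brought to this field by Bellec and Zhang \cite{BZ}. The a priori estimates follow the leave-out arguments of \cite{EK,HS}. Working first with a Gaussian component and then removing it by a reverse heat flow is the strategy of \cite{Joh,EPRSY}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\TV(U,V)$ for the total variation distance between the laws of $U$ and $V$. A centered vector $A$ is $K$-sub-Gaussian if $\E e^{v^\top A}\le e^{K^2\|v\|^2/2}$ for all $v$. The constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, may depend on $K$, $\ell$, the noise law and $\varepsilon$, but not on $n,p,d$ or $\gamma$. A random variable has \emph{bounded moments} if each of its $L^m$ norms is at most such a constant, depending also on $m$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-m})$ for every $m$.

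\section{Setup with block dependence}

\subsection{Setup: estimator with convex risk minimization}
Let $\bX$ be the matrix with rows $X_i^\top$, and write $\E X_iX_i^\top=\Sigma/n$. We work with the error $\hat w=\hat\theta_{\bX}-\theta_0$, which minimizes
\[
\sum_i\ell(\xi_i-X_i^\top w)+R(\theta_0+w).
\]
Fix a constant $K\ge1$ and a partition of $\{1,\dots,p\}$ into cells $B$ of size at most $d$. A subscript $B$ selects the coordinates, or columns, in $B$.

\subsection{Basic assumptions}

\begin{assumption}[Dimension]\label{a:dim}
$1/K\le p/n\le K$.
\end{assumption}

\begin{assumption}[Loss and noise]\label{a:loss}
The loss and the noise law do not depend on $n$. The loss $\ell:\R\to\R$ is convex and not affine. The noise has a smooth density $\varphi$, all of whose derivatives are integrable, and $\varphi(u)\ge K^{-1}e^{-Ku^2}$. In addition, either $\ell$ is $K$-Lipschitz, or the subgradients of $\ell$ at $u$ are bounded by $K(1+|u|)$ and the noise has moments of all orders.
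\end{assumption}

\begin{assumption}[Regularizer]\label{a:reg}
$R(\theta)=\sum_BR_B(\theta_B)$, where each $R_B:\R^B\to(-\infty,\infty]$ is closed and $(1/K)$-strongly convex. There is $z_0\in\partial R(\theta_0)$ with $\|z_0\|\le K\sqrt n$ and $\|z_0\|_\infty\le(\log n)^K$.
\end{assumption}

\begin{example}\label{ex}
Assumption \ref{a:loss} holds for the Huber, absolute and quantile losses with Gaussian, logistic, Student or Cauchy noise. It holds for the squared loss with Gaussian or logistic noise. If $\theta_0$ has bounded entries, Assumption \ref{a:reg} holds for the ridge and elastic net penalties. One may add group Lasso terms within cells, and box constraints that contain $\theta_0$.
\end{example}

\subsection{Dependence structure}

\begin{assumption}[Block dependence]\label{a:cov}
For some $\gamma\in(0,1]$ we have $\sqrt nX_i=A_i+\gamma Z_i$, where $Z_i\sim N(0,I_p)$ is independent of $A_i$. The vector $A_i$ is centered and $K$-sub-Gaussian, and its subvectors $A_{i,B}$ are mutually independent.
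\end{assumption}

The law of $A_{i,B}$ is otherwise arbitrary and may be discrete. The level $\gamma$ may tend to zero with $n$.

\begin{assumption}[Symmetry]\label{a:sym}
Either {\rm(a)} $\ell$ and $\varphi$ are even, or {\rm(b)} all third moments $\E[X_{1,j}X_{1,k}X_{1,l}]$ vanish.
\end{assumption}

Case (a) allows skewed covariates, so only two moments are matched. Case (b) allows skewed noise and the quantile loss.

\section{Main result of universality}

\subsection{Gaussian analogy}
Let $\bG$ have independent rows $G_i\sim N(0,\Sigma/n)$. The estimator $\hat\theta_{\bG}$ is defined by \eqref{eq:model} and \eqref{eq:est} with $G_i$ in place of $X_i$.

\subsection{Universality of estimator}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, under Assumptions \ref{a:dim}--\ref{a:sym} and for every $\varepsilon>0$,
\[
\TV(\hat\theta_{\bX},\hat\theta_{\bG})\le C\,n^{\varepsilon}\gamma^{-C_0}\frac{d}{\sqrt n}.
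\]
\end{theorem}

For fixed $\gamma$, the two laws merge whenever $d\le n^{1/2-c}$ for some $c>0$. They still merge if $\gamma$ is a small enough negative power of $n$. This allows us to exchange the Gaussian component for smoothness.

\begin{corollary}\label{cor:smooth}
Suppose Assumptions \ref{a:dim}--\ref{a:reg} and \ref{a:sym} hold. Let the blocks of $\sqrt nX_1$ be independent, centered and $K$-sub-Gaussian, with $\Sigma\succeq I/K$. Suppose that they have smooth densities $f_B$ with
\[
|\Delta^mf_B(y)|\le K_m(d+\|y\|^2)^mf_B(y)\qquad\text{for all }m\ge1,
\]
where $\Delta$ is the Laplacian. Then $\TV(\hat\theta_{\bX},\hat\theta_{\bG})\le Cd^{C_1}n^{\varepsilon-1/2}$, where $C_1$ is absolute and $C$ also depends on $(K_m)$.
\end{corollary}

For bounded $d$, the condition on $f_B$ holds if $\|\nabla\log f_B(y)\|\lesssim1+\|y\|$ and each higher derivative of $\log f_B$ is bounded.

\subsection{Sharpness}

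\begin{theorem}\label{thm:sharp}
{\rm(i)} Let $p=n$ be a multiple of $d$, and let all cells have size $d$. Take $\ell(u)=u^2/2$, $R(\theta)=\|\theta\|^2/2$, $\theta_0=(1,\dots,1)^\top$ and standard normal noise. Let each block of $\sqrt nX_i$ be, independently, $N(0,\frac12I_d)$ or $N(0,\frac32I_d)$ with equal probability. Then Assumptions \ref{a:dim}--\ref{a:sym} hold with $\gamma^2=1/2$. For an absolute constant $d_0$, all $d\ge d_0$ and every $\varepsilon>0$,
\[
\TV\big(\|\hat\theta_{\bX}-\theta_0\|^2,\ \|\hat\theta_{\bG}-\theta_0\|^2\big)\ge\Big(1+\frac{C\sqrt n}{d}\Big)^{-1-\varepsilon}.
\]
{\rm(ii)} There is a model satisfying Assumptions \ref{a:dim}--\ref{a:cov}, with $d=1$ and fixed $\gamma$, for which $\liminf_n\TV(\hat\theta_{\bX},\hat\theta_{\bG})>0$.
\end{theorem}

In (i), the distance stays away from zero for $d\asymp\sqrt n$ and tends to one for $d\gg\sqrt n$. Random scales are a known obstruction to first-order universality when $d\asymp p$ \cite{BVZ,EK}. Here they become visible much earlier. Part (ii) shows that Assumption \ref{a:sym} cannot be dropped.

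\begin{remark}[Some smoothness is needed]
Take ridge regression with $p>n$ and entries $\pm n^{-1/2}$. The estimator lies in the row space of $\bX$, hence in a fixed finite union of proper subspaces. Under the Gaussian design this union has probability zero, so the total variation distance equals one.
\end{remark}

\section{Outline of proof with exact absorption}

\subsection{Overview}\label{s:overview}
Fix $\varepsilon\in(0,1)$ and put $\Lambda=n^\varepsilon/\gamma$. Exponents in expressions $\Lambda^C$ are absolute. It is enough to prove the bound $O(\Lambda^{C_0}d/\sqrt n)$ and then rename $\varepsilon$. Taking $C_0\ge50$, we may assume that $n$ is large, $d\le\sqrt n$ and $\Lambda\le n^{1/100}$. After merging cells, there are $O(n/d)$ of them, each of size at most $2d$.

A \emph{hybrid sample} consists of at most $n$ independent observations, each with a covariate distributed as $X_1$ or as $G_1$. We keep the notation $\bX$, $X_i$, $\hat w$ for hybrid samples. Every row satisfies Assumption \ref{a:cov}. The \emph{scores} are numbers $s_i\in\partial\ell(\xi_i-X_i^\top\hat w)$ such that $\bX^\top s\in\partial R(\theta_0+\hat w)$.

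\begin{lemma}\label{lem:apriori}
In a hybrid sample, the variables $\|\hat w\|/\sqrt n$, $s_i$ and $\|\hat w_B\|/(\sqrt d+\|z_{0,B}\|)$ have bounded moments.
\end{lemma}

In Appendix \ref{s:proofmain} we use this lemma to reduce to the following case, with $K$ enlarged. We assume it for the rest of this section:
\begin{equation}\label{eq:smooth}
\ell,R\in C^\infty,\qquad \psi:=\ell'\text{ satisfies }\ \psi'>0,\quad\|\psi\|_\infty\le2n^{\varepsilon/4},\quad\psi(K)-\psi(-K)\ge1/K .
\end{equation}
None of our estimates depends on the size of $\psi'$ or $\nabla^2R$.

One replacement step involves $n-1$ \emph{old} observations, which form a hybrid sample, and one \emph{new} observation with covariate $x$ and noise $\xi_*$. We show that changing the law of $x$ from that of $X_1$ to that of $G_1$ costs $O(\Lambda^Cd\,n^{-3/2})$ in total variation.

\subsection{A Gaussian direction in the old data}
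By the lower bound on $\varphi$, there are constants $\pi_0,\sigma>0$ for which the old noise can be generated as follows. Draw marks $\omega_i\in\{0,\pm1\}$ with $\Pr(\omega_i=1)=\Pr(\omega_i=-1)=\pi_0/2$, and standard normal variables $g_i$. If $\omega_i\neq0$, set $\xi_i=\sigma(\omega_i+g_i)$. Otherwise draw $\xi_i$ independently from the remaining part of the noise law.

Let $\mathbf Z$ be the matrix of the old vectors $Z_i$. On $\{\omega\ne0\}$, put
\[
e=\omega/\|\omega\|,\qquad\rho_0=\sigma e^\top g,\qquad h_0=\mathbf Z^\top e .
\]
The old noise vector and the old design then have the form
\[
\xi^\circ+\rho_0e\qquad\text{and}\qquad\bX^\circ+\gamma\,eh_0^\top/\sqrt n .
\]
Conditionally on $\mathcal F=\sigma(\omega,\xi^\circ,\bX^\circ)$, the pair $(\rho_0,h_0)$ has law $N(0,\sigma^2)\otimes N(0,I_p)$. We write $\E_{\rho,h}$ for integration against this law. The direction $e$ is useful because it correlates with the scores.

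\begin{lemma}\label{lem:lower}
Compute the estimator from all $n$ observations, and let $s$ be the vector of scores of the old ones. There is a constant $c_0>0$ such that $e^\top s>c_0\sqrt n$ w.o.p.
\end{lemma}

\subsection{Absorbing the new observation}
Condition on $\mathcal F$ and define the convex function
\[
L(w,u)=\sum_{i\text{ old}}\ell\big(\xi_i^\circ+e_iu-(\bX^\circ w)_i\big)+R(\theta_0+w).
\]
For $(\rho,h)\in\R\times\R^p$, put $a=\gamma h/\sqrt n$ and let $w=w(\rho,h)$ minimize $L(w,\rho-a^\top w)$. Thus $w(\rho_0,h_0)$ is the error of the estimator based on the old data. Let $H\succeq I/K$ be the Hessian of this objective at its minimizer. Evaluating derivatives of $L$ at $(w,\rho-a^\top w)$, define the following functions of $(\rho,h)$:
\[
r=L_u,\quad\alpha=\frac{\gamma r}{\sqrt n},\quad\Gamma=H^{-1},\quad b=L_{wu}-L_{uu}a,\quad v=\Gamma b,\quad q=L_{uu}-b^\top\Gamma b .
\]
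When $r>0$, define also, for $x\in\R^p$ and $\eta\in\R$,
\[
y=x^\top w,\qquad t=\psi(\eta)/\alpha,\qquad\beta=\psi(\eta)/r=\gamma t/\sqrt n,
\]
\[
E_t=\exp\big(t\,h^\top x-t^2\|x\|^2/2\big),\qquad P=\exp\big((\rho\beta y-\beta^2y^2/2)/\sigma^2\big).
\]

\begin{proposition}\label{prop:density}
{\rm(i)} We have $\partial_\rho r=q$, $\|v\|^2\le Kq$ and $\nabla_hw=\alpha\Gamma+\gamma vw^\top/\sqrt n$.

{\rm(ii)} Fix $x$. On the event $\{e^\top s>0\}$, the equations
\begin{equation}\label{eq:change}
\rho_0=\rho-\beta y,\qquad h_0=h-tx,\qquad\xi_*=\eta+y
\end{equation}
have a unique solution $(\rho,h,\eta)$ with $r>0$. For this solution, $w(\rho,h)$ is the error of the estimator based on all $n$ observations, and $r(\rho,h)=e^\top s$. The law of $(\rho,h)$, restricted to the event, has density
\[
Q_x(\rho,h)=\one\{r>0\}\int\varphi(\eta+y)\,E_t\,P\,\Big\{(1+\beta v^\top x)^2+(\psi'(\eta)+\beta^2q)\,x^\top\Gamma x\Big\}\,d\eta
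\]
with respect to $N(0,\sigma^2)\otimes N(0,I_p)$.
\end{proposition}

The estimator is therefore the same function of $(\rho,h)$ for both laws of $x$. It remains to compare two averages of $Q_x$.

\subsection{Comparison under block dependence}
Under Assumption \ref{a:sym}(a), the objective is unchanged if $(x,\xi_*)$ is replaced by $(-x,-\xi_*)$. We may thus multiply the new covariate by an independent random sign. Let $\tilde X$ be $X_1$ times such a sign in case (a), and let $\tilde X=X_1$ in case (b). Define
\[
\D[F(x)]=\E F(\tilde X)-\E F(G_1),\qquad
\mathcal M_t(\vartheta)=\D\big[e^{\vartheta^\top x-t^2\|x\|^2/2}\big]\quad(\vartheta\in\mathbb C^p),
\]
and the open sets
\[
\mathcal W=\{w:\max_B\|w_B\|<\Lambda\sqrt d\},\qquad
\mathcal H=\{h\in\mathcal W:h^\top\Sigma h-\tr\Sigma<\Lambda\sqrt n\},
\]
\[
\mathcal G=\{(\rho,h):|\rho|<\Lambda,\ h\in\mathcal H,\ w(\rho,h)\in\mathcal W,\ r(\rho,h)>c_0\sqrt n\}.
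\]

\begin{lemma}\label{lem:mgf}
Let $\dist(h,\mathcal H)\le1$, $w\in\overline{\mathcal W}$, $|t|\le\Lambda$ and $\tau\in\R$. For $j=0,1,2$,
\[
\|\nabla^j\mathcal M_t(th+\mathrm i\tau w)\|\lesssim\Lambda^C(1+|\tau|)^{48}\,\frac dn\,n^{-j/2}.
\]
\end{lemma}

A direct use of this lemma gives an error of order $d/n$ per step, which is not enough even for $d=1$. The divergence structure supplies the missing factor.

\begin{proposition}\label{prop:step}
If $\omega\ne0$ and $\|\bX^\circ\|\lesssim1$, then $\E_{\rho,h}\big[\one_{\mathcal G}\,|\D[Q_x]|\big]\lesssim\Lambda^Cd\,n^{-3/2}$.
\end{proposition}

\section{Application}

Consider the ridge-penalized Huber and absolute-loss estimators studied in \cite{TI}, or any estimator in Example \ref{ex}. Suppose Assumptions \ref{a:dim}--\ref{a:sym} hold, and let $\delta_n$ be the bound in Theorem \ref{thm:main}. A maximal coupling of the two laws gives the following.

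\begin{corollary}
The two data sets can be coupled so that $\hat\theta_{\bX}=\hat\theta_{\bG}$ with probability at least $1-\delta_n$. In particular:
\begin{enumerate}
\item[(i)] The distribution functions of $\|\Sigma^{1/2}(\hat\theta-\theta_0)\|^2$ under the two designs differ uniformly by at most $\delta_n$. The same holds for $\|\hat\theta-\theta_0\|_\infty$.
\item[(ii)] For an elastic net penalty, the laws of the selected set $\{j:\hat\theta_j\ne0\}$ are within $\delta_n$ in total variation. So are the laws of the false discovery proportion.
\item[(iii)] Any test based on $\hat\theta$ has the same rejection probability under the two designs, up to $\delta_n$.
\end{enumerate}
\end{corollary}

If $\delta_n\to0$, part (i) transfers every limit theorem for the error, whatever its centering and scaling. This is the property that the quantile plots in \cite{TI} examine. By (iii), critical values for a simple hypothesis on $\theta_0$ can be simulated with Gaussian covariates when $\Sigma$ and the noise law are known, even for statistics that use all $p$ coordinates.

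\section{Conclusion}

For smoothed block-dependent designs, the entire law of a strongly regularized M-estimator is universal for block sizes below $\sqrt n$, and it need not be universal above. Three questions remain open here. One is to remove the factor $n^\varepsilon$. Another is to reach the exponent $1/2$ under the hypotheses of Corollary \ref{cor:smooth}. The third is to treat robust estimators without a strongly convex penalty.

\appendix

\section{Proof of main results}

We use three standard facts in the appendices.

\begin{enumerate}
\item[(F1)] For a hybrid sample, $\|\bX\|$ has bounded moments and is at most $C$ with probability at least $1-e^{-n}$. This is the usual net bound \cite[Chapter 4]{Ver}.
\item[(F2)] Let $W$ be an integrable function of $n$ independent observations. Suppose that, for each $i$, $W-W^{(i)}$ has bounded moments for some $W^{(i)}$ not depending on observation $i$. Then $(W-\E W)/\sqrt n$ has bounded moments. This is Burkholder's inequality for the Doob martingale.
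\item[(F3)] For a compactly supported Lipschitz field $U:\R^p\to\mathbb C^p$, put $\delta(U)=h^\top U-\operatorname{div}U$. If $h\sim N(0,I_p)$, then $\E|\delta(U)|^2\le\E\|U\|^2+\E\|\nabla U\|_F^2$. See \cite[Section 1.3]{Nua} or \cite{BZ}.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}\label{s:proofmain}

\emph{Reduction to \eqref{eq:smooth}.}
By Lemma \ref{lem:apriori}, all scores are at most $n^{\varepsilon/4}$ in absolute value w.o.p., under both designs. On this event the optimality conditions also hold for the loss $\inf_{u'}\{\ell(u')+n^{\varepsilon/4}|u-u'|\}$. So we may use this loss instead.

Next, convolve the loss with an even smooth probability density supported in $[-\nu,\nu]$, and add $\nu\sqrt{1+u^2}$. For the regularizer, write
\[
R_B(\theta_{0,B}+w_B)=z_{0,B}^\top w_B+\|w_B\|^2/(2K)+\tilde R_B(w_B),
\]
where $\tilde R_B$ is convex and minimized at zero. Replace $\tilde R_B$ by its Moreau envelope with parameter $\nu$, mollified at scale $\nu^2$. The gradient of the result at zero is $O(\nu)$.

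For small $\nu$, condition \eqref{eq:smooth} and the bounds in our assumptions hold with a larger $K$ that does not depend on $n$ or $\nu$. Evenness is preserved, and these are the only properties of the loss that we use. For fixed data, the objectives are uniformly strongly convex and epi-converge as $\nu\to0$, so their minimizers converge. Total variation is lower semicontinuous under weak convergence. Hence a bound that is uniform under \eqref{eq:smooth} suffices.

\emph{One replacement.}
By (F1), the $\mathcal F$-measurable event $\mathcal E=\{\omega\ne0,\ \|\bX^\circ\|\le C\}$ holds w.o.p. We claim that, for either law of $x$, the solution of \eqref{eq:change} exists and has $(\rho,h)\in\mathcal G$ w.o.p.

Lemmas \ref{lem:apriori} and \ref{lem:lower} give $\max_B\|w_B\|\le n^{\varepsilon/4}\sqrt d$ and $r>c_0\sqrt n$ w.o.p. Then $|t|\lesssim n^{\varepsilon/4}/\gamma=o(\Lambda)$. Also $\|x\|\le C$ w.o.p. Gaussian tail bounds for $(\rho_0,h_0)$ now give, w.o.p.,
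\begin{align*}
\max_B\|h_B\|&\le\sqrt d\log n+C|t|,\\
h^\top\Sigma h-\tr\Sigma&\lesssim\sqrt n\,(\log n+|t|),\\
|\rho|&\le\log n+Cn^{\varepsilon/2}.
\end{align*}
This proves the claim.

By Proposition \ref{prop:density}, uniformly over Borel sets $S$,
\[
\Pr(\hat w\in S)=\E\Big[\one_{\mathcal E}\,\E_{\rho,h}\big[\one_{\mathcal G}\,\one\{w(\rho,h)\in S\}\,\E_xQ_x\big]\Big]+O(n^{-2}).
\]
By Proposition \ref{prop:step}, the two laws of $x$ give values that differ by $O(\Lambda^Cd\,n^{-3/2})$. Summing over the $n$ replacements proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:smooth}}

We may assume $d\le\sqrt n$ and $\varepsilon<1$. Put $\gamma^2=n^{-2\varepsilon}/d$. For a block density $f$ and an integer $M$, let
\[
f_u=\sum_{m<M}\frac{(-u\Delta/2)^mf}{m!}.
\]
The derivative of $e^{u\Delta/2}f_u$ in $u$ telescopes, and has $L^1$ norm at most $u^{M-1}\|\Delta^Mf\|_{L^1}\lesssim u^{M-1}d^M$. For a large constant $M=M(\varepsilon)$, it follows that
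\[
\|f_{\gamma^2}*N(0,\gamma^2I)-f\|_{L^1}\lesssim n^{-20}.
\]
On the ball $\{\|y\|^2\le dn^\varepsilon\}$ we have $f/2\le f_{\gamma^2}\le2f$ for large $n$. By sub-Gaussianity, the integral of $|f_{\gamma^2}|$ outside the ball is $O(n^{-20})$. Restrict $f_{\gamma^2}$ to the ball and normalize it. This gives a probability density $\tilde f\le3f$ for which the last display still holds.

The laws $\tilde f*N(0,\gamma^2I)$ and $f$ have bounded fourth moments in every direction. By Cauchy--Schwarz, their means and covariances differ by $O(n^{-10})$ in norm. Centering $\tilde f$ therefore changes the convolution by $O(n^{-10}/\gamma)=O(n^{-8})$ in total variation. The centered law is $C$-sub-Gaussian.

Doing this for every block gives a design $\bX'$ that satisfies Assumption \ref{a:cov}, with $\TV(\bX,\bX')\lesssim n^{-6}$. Since $\Sigma\succeq I/K$, its Gaussian analogue satisfies $\TV(\bG,\bG')\lesssim n^{-6}$.

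In case (a) of Assumption \ref{a:sym}, Theorem \ref{thm:main} applies to $\bX'$. In case (b), the third-moment tensor of each block of $\sqrt nX_1'$ has operator norm $O(n^{-4})$, again by Cauchy--Schwarz. Case (b) is used only in Lemma \ref{lem:mgf}, whose proof shows that this is enough. The corollary follows with $C_1=1+C_0/2$, after renaming $\varepsilon$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $T$ and $T'$ have means that differ by $D>0$, and centered $L^m$ norms at most $C_m\sqrt n$. Under a maximal coupling, H\"older's inequality gives $D\le(D+2C_m\sqrt n)\,\TV(T,T')^{1-1/m}$. Thus
\begin{equation}\label{eq:lower}
\TV(T,T')\ge(1+2C_m\sqrt n/D)^{-m/(m-1)}.
\end{equation}

Both examples use ridge regression with $R=\lambda\|\cdot\|^2/2$, $p=n$ and $\Sigma=I$. Let $J=(\bX^\top\bX+\lambda I)^{-1}$. Let $J_i$ and $w^{(i)}$ be the versions of $J$ and $\hat w$ without observation $i$, and put $\kappa_i=X_i^\top J_iX_i$. Then
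\begin{equation}\label{eq:loo}
\hat w-w^{(i)}=s_iJ_iX_i,\qquad JX_i=J_iX_i/(1+\kappa_i).
\end{equation}

\emph{Proof of (i).}
Here $\lambda=1$. Let $T=\|\hat w\|^2$. Deleting observation $i$ changes $T$ by
\[
2s_iX_i^\top J_iw^{(i)}+s_i^2\|J_iX_i\|^2 .
\]
This has bounded moments under both designs, so (F2) applies.

We have $\hat w=J(\bX^\top\xi-\theta_0)$, and both designs are invariant under sign changes of columns. Hence
\[
\E T=\E\tr(J^2+J^2\bX^\top\bX)=\E\tr J=:n\mu .
\]
From $\tr J=n-\sum_iX_i^\top JX_i$ and \eqref{eq:loo}, we get $\mu=\E(1+\kappa_1)^{-1}$. The mean $\bar\kappa=\E\kappa_1=\E\tr J_1/n$ is at most one, so $\mu\ge1/2$ by Jensen's inequality. Since $0\le\tr J_1-\tr J\le1$, we also have $\mu\le\bar\kappa\le\mu+1/n$. Expanding around $\bar\kappa$ yields
\begin{equation}\label{eq:mu}
\mu-\frac1{1+\mu}=\frac1{(1+\bar\kappa)^2}\,\E\frac{(\kappa_1-\bar\kappa)^2}{1+\kappa_1}+O(1/n).
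\end{equation}

For the Gaussian design, (F2) gives
\[
\operatorname{Var}\kappa_1=n^{-2}\big(2\E\|J_1\|_F^2+\operatorname{Var}\tr J_1\big)\lesssim1/n .
\]
So the right side of \eqref{eq:mu} is $O(1/n)$.

For the mixture design, let $\varsigma_B\in\{1/2,3/2\}$ be the variances drawn for the blocks of row 1. Given $J_1$ and these variances, $\kappa_1$ has mean $n^{-1}\sum_B\varsigma_B\tr(J_1)_{BB}\le3/2$. The function $\kappa\mapsto(\kappa-\bar\kappa)^2/(1+\kappa)$ is convex, and $\operatorname{Var}\varsigma_B=1/4$. The Jensen and Cauchy--Schwarz inequalities give
\[
\E\frac{(\kappa_1-\bar\kappa)^2}{1+\kappa_1}\ge\frac1{10}\,\E\sum_B\Big(\frac{\tr(J_1)_{BB}}n\Big)^2\ge\frac{d\,\bar\kappa^2}{10n}\ge\frac d{40n}.
\]
The left side of \eqref{eq:mu} has derivative between 1 and 2 as a function of $\mu$. So the two values of $\E T$ differ by at least $cd-C$, which exceeds $cd/2$ for $d\ge d_0$. Now apply \eqref{eq:lower} with $m$ large.

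\emph{Proof of (ii).}
Take $\theta_0=0$ and a large constant $\lambda$. Let the entries of $\sqrt n\bX$ be i.i.d.\ as in Assumption \ref{a:cov}, with variance one and third moment $\mu_3>0$. Let the noise be a centered mixture of two normal laws with third moment $\nu_3>0$. Put $T=\sum_j\hat w_j^3$.

By Lemma \ref{lem:apriori} and \eqref{eq:loo}, the coordinates of $w^{(i)}$ and of $\sqrt n(\hat w-w^{(i)})$ have bounded moments. So does $\sum_j(w_j^{(i)})^2(J_iX_i)_j$, by sub-Gaussianity of $X_i$. Expanding the cubes shows that (F2) applies to $T$.

For the Gaussian design, $\E T=0$ by symmetry. For the other design, $\kappa_1-\tr J_1/n$ has $L^2$ norm $O(n^{-1/2})$, and therefore
\[
\E T=n\nu_3\sum_j\E\frac{(J_1X_1)_j^3}{(1+\kappa_1)^3}
=\frac{\mu_3\nu_3}{\sqrt n}\,\E\frac{\sum_{j,k}(J_1)_{jk}^3}{(1+\tr J_1/n)^3}+O(1).
\]
If $\lambda$ is large, then $\|\lambda J_1-I\|\le1/4$ w.o.p. In that case $\sum_k(\lambda J_1)_{jk}^3\ge(3/4)^3-(1/4)^3$ for every $j$. These sums are always bounded by one in absolute value. Thus $\E T\ge c\sqrt n$, and \eqref{eq:lower} completes the proof. \qed

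\section{Proof of lemmas and propositions}

\subsection{Proof of Lemma \ref{lem:apriori}}

The objective is $(1/K)$-strongly convex. So the distance from any point to $\hat w$ is at most $K$ times the norm of any subgradient at that point. At $w=0$ this gives
\begin{equation}\label{eq:norm}
\|\hat w\|\le K\big(\|z_0\|+\|\bX\|\,\|s^0\|\big),\qquad s_i^0\in\partial\ell(\xi_i).
\end{equation}
With (F1) and Assumption \ref{a:loss}, this proves the first claim.

Let $w^{(i)}$ be the minimizer without observation $i$. Monotonicity of subdifferentials gives $s_iX_i^\top(\hat w-w^{(i)})\ge0$. It follows that
\[
|s_i|\le\max\{|s|:s\in\partial\ell(\xi_i-X_i^\top w^{(i)})\}.
\]
Since $X_i$ is independent of $w^{(i)}$, the variable $X_i^\top w^{(i)}$ has bounded moments. Hence so does $s_i$.

Finally, let $w^{(B)}$ minimize the objective subject to $w_B=0$. Choose its scores $s^{(B)}$ as a function of the noise and of the columns outside $B$. The bound \eqref{eq:norm} also holds for $w^{(B)}$, so $\|s^{(B)}\|/\sqrt n$ has bounded moments. At $w^{(B)}$, the full objective has a subgradient that equals $z_{0,B}-\bX_B^\top s^{(B)}$ on $B$ and vanishes elsewhere. Therefore
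\[
\|\hat w_B\|\le\|\hat w-w^{(B)}\|\le K\big(\|z_{0,B}\|+\|\bX_B^\top s^{(B)}\|\big).
\]
The matrix $\bX_B$ is independent of $s^{(B)}$. So each of the at most $2d$ coordinates of $\bX_B^\top s^{(B)}$ has bounded moments, and the last claim follows. \qed

The proof is unchanged if the noise variables are shifted by bounded amounts that are independent of the design.

\subsection{Proof of Lemma \ref{lem:lower}}

Let $V(\xi)$ be the minimum of the objective as a function of the full noise vector. It is convex, and its gradient is the score vector. Extending $\omega$ by zero at the new observation, we obtain
\[
\sigma\omega^\top s\ge W:=V(\xi)-V(\xi-\sigma\omega).
\]
Since $\|\omega\|\le\sqrt n$, it suffices to prove that $W\ge cn$ w.o.p.

Fix $i$ and all data except $\xi_i$. Put $y_i=X_i^\top w^{(i)}$, and let $I(\xi_i)$ be the increase of the minimum when observation $i$ is added. The function $I$ is convex. Strong convexity of the remaining objective gives
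\[
0\le\ell(\xi_i-y_i)-I(\xi_i)\le\tfrac K2\|X_i\|^2\psi(\xi_i-y_i)^2 .
\]
So $I(\xi_i)-\ell(\xi_i)$ has bounded moments. The same is true with $\xi-\sigma\omega$ in place of $\xi$, and $\ell(\xi_i)-\ell(\xi_i-\sigma\omega_i)$ also has bounded moments. Hence deleting one observation changes $W$ by a variable with bounded moments. In particular $W$ is integrable. By (F2), it remains to show $\E W\ge cn$.

Insert the terms $\sigma\omega_i$ into the noise one at a time. At the insertion for an old index $i$, the current function $I$ is independent of $(\omega_i,g_i)$. The expected increase is therefore $\pi_0\,\E\int k\,dI'$, where
\[
k(u)=\tfrac12\E(\sigma g_i+\sigma-u)_++\tfrac12\E(\sigma g_i-\sigma-u)_+-\E(\sigma g_i-u)_+ .
\]
The function $k$ is continuous and strictly positive.

For $\eta\in\R$, let $w_\eta$ minimize the objective without observation $i$, minus $\psi(\eta)X_i^\top w$. Then $w_\eta$ is the full minimizer when $\xi_i=\eta+X_i^\top w_\eta$, so $I'$ equals $\psi(\eta)$ at that point. Moreover,
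\[
|X_i^\top w_\eta-y_i|\le K\|X_i\|^2|\psi(\eta)|.
\]
With probability at least $1/2$, we have $|y_i|+\|X_i\|\le C$. On this event, the choices $\eta=\pm K$ show that $I'$ increases by at least $1/K$ on a fixed bounded interval. Each insertion thus contributes at least a positive constant. \qed

\subsection{Proof of Proposition \ref{prop:density}}

The minimizer $w(\rho,h)$ is characterized by $L_w=L_ua$, and it is smooth by the implicit function theorem. The Hessian is $H=H(a)$, where
\[
H(a')=L_{ww}-a'L_{wu}^\top-L_{wu}a'^\top+L_{uu}a'a'^\top .
\]
Differentiating the optimality condition gives
\[
H\,dw=-b\,d\rho+r\,da+b\,(w^\top da).
\]
This yields the formula for $\nabla_hw$. It also yields $\partial_\rho w=-v$, and so $\partial_\rho r=L_{uu}-b^\top v=q$. The quadratic form of $\nabla^2L$ at $(-v,1+a^\top v)$ equals $v^\top Hv-2b^\top v+L_{uu}=q$. It is at least $\|v\|^2/K$, because $L-\|w\|^2/(2K)$ is convex. This proves (i).

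For (ii), put $a_0=\gamma h_0/\sqrt n$. The full objective is $L(w,\rho_0-a_0^\top w)+\ell(\xi_*-x^\top w)$. Its minimizer is characterized by
\begin{equation}\label{eq:kkt}
L_w(w,u)=L_u(w,u)\,a_0+\psi(\eta)x,\qquad\rho_0=u+a_0^\top w,\qquad\xi_*=\eta+x^\top w,
\end{equation}
and $L_u(w,u)=e^\top s$ there. So \eqref{eq:kkt} defines a smooth bijection $(w,u,\eta)\mapsto(a_0,\rho_0,\xi_*)$ from $\{L_u>0\}\times\R$ onto $\{e^\top s>0\}$. In the same way, $a=L_w/L_u$ and $\rho=u+a^\top w$ define a bijection from $\{L_u>0\}$ onto $\{r>0\}$. At a common point $(w,u)$ we have $a_0=a-\beta x$. This gives \eqref{eq:change} and the statements about its solution.

To compute the Jacobian of the first bijection, write $du'=du+a_0^\top dw$ and $d\eta'=d\eta+x^\top dw$. This substitution has determinant one. Differentiating \eqref{eq:kkt} gives
\begin{align*}
r\,da_0&=\big(H(a_0)+\psi'(\eta)xx^\top\big)dw+(L_{wu}-L_{uu}a_0)\,du'-\psi'(\eta)x\,d\eta',\\
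d\rho_0-w^\top da_0&=du',\qquad d\xi_*=d\eta'.
\end{align*}
The Jacobian is therefore $r^{-p}\det(H(a_0)+\psi'(\eta)xx^\top)>0$. The Jacobian of the second bijection is $r^{-p}\det H$. Since
\[
H(a-\beta x)=H+\beta(xb^\top+bx^\top)+\beta^2L_{uu}xx^\top,
\]
the matrix determinant lemma shows that their ratio is
\[
(1+\beta v^\top x)^2+(\psi'(\eta)+\beta^2q)\,x^\top\Gamma x .
\]
This is the Jacobian of \eqref{eq:change}. The Gaussian density at $(\rho_0,h_0)$ equals $E_tP$ times its value at $(\rho,h)$, and the density of $\xi_*$ is $\varphi(\eta+y)$. Integrating over $\eta$ gives $Q_x$. \qed

\subsection{Proof of Lemma \ref{lem:mgf}}

First suppose $|\tau|\le n^{1/24}$. Put
\[
\vartheta=th+\mathrm i\tau w,\qquad N=\Lambda^2(1+|\tau|),\qquad\epsilon=N\sqrt{d/n}.
\]
Then $\|\vartheta_B\|\le2N\sqrt d$ for every cell. The reductions in Section \ref{s:overview} give $N^3\sqrt{d/n}=o(1)$.

For $z\in\mathbb C^B$ with $\|z\|\le3N\sqrt d$, put $U=z^\top x_B$ and $V=t^2\|x_B\|^2/2$. Whether $x$ is distributed as $X_1$ or as $G_1$, the variables $U/\epsilon$, $V/\epsilon^2$ and $e^{|U|}$ have bounded moments. Taylor's formula gives
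\[
e^{U-V}=1+U+(U^2/2-V)+(U^3/6-UV)+O\big((|U|^4+V^2)e^{|U|}\big).
\]
The first three terms have the same mean for both laws. The fourth has mean zero for $G_1$. For $X_1$, its mean is an odd polynomial $o_B(z)=O(\epsilon^3)$. Both means of $e^{U-V}$ are $1+O(\epsilon^2)$. Their ratio is therefore $\exp(o_B(z)+f_B(z))$, where $f_B$ is holomorphic and $|f_B|\lesssim\epsilon^4$.

Cauchy's estimates on balls of radius $N\sqrt d=\epsilon\sqrt n$ give, at $z=\pm\vartheta_B$ and for $j\le2$,
\[
\|\nabla^jo_B\|\lesssim\epsilon^{3-j}n^{-j/2},\qquad\|\nabla^jf_B\|\lesssim\epsilon^{4-j}n^{-j/2}.
\]
Let $\mathcal O=\sum_Bo_B$ and $F=\sum_Bf_B$. There are $O(n/d)$ cells. The gradients of different terms have disjoint supports, and the Hessians are block diagonal. Hence
\begin{equation}\label{eq:OF}
\|\nabla^j\mathcal O\|\lesssim N^3\sqrt{d/n}\;n^{-j/2},\qquad\|\nabla^jF\|\lesssim N^4(d/n)\,n^{-j/2}.
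\end{equation}

Let $M^G(\vartheta)=\E e^{\vartheta^\top G_1-t^2\|G_1\|^2/2}$, which is even in $\vartheta$. In case (a) of Assumption \ref{a:sym}, independence of the blocks and the random sign give
\[
\frac{\mathcal M_t}{M^G}=\cosh\mathcal O-1+\tfrac12e^{\mathcal O}\big(e^{F(\vartheta)}-1\big)+\tfrac12e^{-\mathcal O}\big(e^{F(-\vartheta)}-1\big).
\]
In case (b), $\mathcal O=0$ and the ratio is $e^F-1$. The same form is obtained if the third-moment tensors of the blocks of $\sqrt nX_1$ have norm $O(n^{-1/2})$, because then $o_B=O(\epsilon^4)$ can be included in $f_B$. In all cases, \eqref{eq:OF} shows that the $j$th derivative of the ratio has norm $O(N^6(d/n)n^{-j/2})$.

With $\Sigma_t=\Sigma(I+t^2\Sigma/n)^{-1}\preceq\Sigma$, we have
\[
M^G(\vartheta)=\det(I+t^2\Sigma/n)^{-1/2}\exp\big(\vartheta^\top\Sigma_t\vartheta/(2n)\big).
\]
Since $\dist(h,\mathcal H)\le1$, we have $h^\top\Sigma h-\tr\Sigma\lesssim\Lambda\sqrt n$. It follows that
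\[
|M^G(\vartheta)|\le\exp\Big(\frac{t^2(h^\top\Sigma h-\tr\Sigma)}{2n}+\frac{Ct^4}n\Big)\le2 .
\]
As $\|\vartheta\|\lesssim N\sqrt n$, we also get $\|\nabla^jM^G\|\lesssim N^jn^{-j/2}$. The product rule gives the bound $O(N^8(d/n)n^{-j/2})$, as required.

Now suppose $|\tau|>n^{1/24}$. The case $\tau=0$ shows that $\E_xE_t\le4$ for both $\tilde X$ and $G_1$. Also $\Pr(\|x\|>C)\le e^{-n}$ and $\E_xE_t^2\le e^{C\Lambda^4}$. H\"older's inequality gives $\E_x[(1+\|x\|^2)E_t]\lesssim1$. Therefore $\|\nabla^j\mathcal M_t(\vartheta)\|\lesssim1\le|\tau|^{48}n^{-2}$, which is enough. \qed

\subsection{Proof of Proposition \ref{prop:step}}

We have $|r|\le\sqrt n\|\psi\|_\infty\le\Lambda\sqrt n$ and $|\alpha|\le\Lambda$ everywhere. Since $q=\partial_\rho r\ge0$, Gaussian integration by parts gives
\begin{equation}\label{eq:q}
\E_{\rho,h}\,q=\sigma^{-2}\,\E_{\rho,h}[\rho r]\lesssim\Lambda\sqrt n .
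\end{equation}
This estimate replaces any bound on the curvature of the loss. On $\mathcal G$, we have $\|h\|+\|w\|\lesssim\Lambda\sqrt n$, and $|t|\le\Lambda$ and $|\beta|\le\Lambda/\sqrt n$ for all $\eta$. In Steps 1--3 we fix $(\rho,h)\in\mathcal G$.

\emph{Step 1: smooth functions of $y$.}
For a smooth compactly supported function $k$, write $k(y)=\int\hat k(\tau)e^{\mathrm i\tau y}d\tau$ and $|k|_*=\sum_{m\le51}\|k^{(m)}\|_{L^1}$. Then $|\hat k(\tau)|\lesssim|k|_*(1+|\tau|)^{-51}$, and
\begin{equation}\label{eq:fourier}
\D\big[k(y)E_t\,x^{\otimes j}\big]=\int\hat k(\tau)\,\nabla^j\mathcal M_t(th+\mathrm i\tau w)\,d\tau .
\end{equation}
By Lemma \ref{lem:mgf}, for $j=0,1,2$ and $|t|\le\Lambda$,
\begin{equation}\label{eq:kbound}
\big\|\D\big[k(y)E_t\,x^{\otimes j}\big]\big\|\lesssim\Lambda^C|k|_*\,d\,n^{-1-j/2}.
\end{equation}
Since $0\preceq\Gamma\preceq KI$, the bound for $j=0$ also holds for $\D[k(y)E_t\,x^\top\Gamma x]$.

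Let $\zeta(y)=\zeta_0(y/\Lambda^4)$, where $\zeta_0$ is a fixed smooth cutoff that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The variables $t\,h^\top x$ and $y$ are sub-Gaussian with constants $O(\Lambda^2)$ and $O(\Lambda)$. By H\"older's inequality,
\[
\E_x\big[E_te^{|y|}(1+\|x\|^2)\one\{|y|>\Lambda^4\}\big]\lesssim e^{-c\Lambda^6}.
\]
Note that $P\le e^{|y|}$, that $\int\psi'\le2\Lambda$, and that $\varphi$ and its derivatives are bounded and integrable. Consequently, inserting the cutoff $\zeta$ in the expressions below changes them by $O(n^{-10}(1+q))$.

\emph{Step 2: the remainder.}
Write $Q_x=Q_x^{(0)}+Q_x^{(1)}+Q_x^{(2)}$, where
\begin{align*}
Q_x^{(0)}&=\int\varphi(\eta+y)E_t\,\big(1+\psi'(\eta)x^\top\Gamma x\big)\,d\eta,\\
Q_x^{(1)}&=\int\varphi(\eta+y)E_t\,(P-1)\big(1+\psi'(\eta)x^\top\Gamma x\big)\,d\eta,\\
Q_x^{(2)}&=\int\varphi(\eta+y)E_t\,P\,\big(2\beta v^\top x+\beta^2(v^\top x)^2+\beta^2q\,x^\top\Gamma x\big)\,d\eta .
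\end{align*}
For fixed $\eta$, the numbers $t$ and $\beta$ do not depend on $x$, so \eqref{eq:kbound} applies inside the integrals. On the support of $\zeta$, the function $P-1$ and its first 51 derivatives in $y$ are $O(\Lambda^Cn^{-1/2})$. Moreover,
\[
\int(1+\psi'(\eta))\,\big|\zeta\,\varphi(\eta+\cdot)\big|_*\,d\eta\lesssim\Lambda^C .
\]
Using $\|v\|^2\le Kq$, we obtain
\begin{equation}\label{eq:rem}
|\D[Q_x^{(1)}]|\lesssim\Lambda^Cd\,n^{-3/2}+n^{-10}q,\qquad|\D[Q_x^{(2)}]|\lesssim\Lambda^C(1+q)\,d\,n^{-2}.
\end{equation}

\emph{Step 3: the main term is a divergence.}
From now on, $t$ is a free variable. Put
\[
\mathcal K_t(y)=\Pr\big(\psi(\xi_*-y)>\alpha t\big)-\one\{t<0\}.
\]
This vanishes for $|t|>\Lambda$. As a function of $y$, it is either constant or a constant plus $\int_{\psi^{-1}(\alpha t)+y}^\infty\varphi$. The fundamental theorem of calculus and the substitution $t=\psi(\eta)/\alpha$ give, respectively,
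\begin{align*}
\int\varphi(\eta+y)E_{\psi(\eta)/\alpha}\,d\eta&=1+\int\mathcal K_t(y)\,\partial_tE_t\,dt,\\
\int\varphi(\eta+y)E_{\psi(\eta)/\alpha}\,\psi'(\eta)\,d\eta&=-\alpha\int\mathcal K_t'(y)E_t\,dt .
\end{align*}
Since $\D[1]=0$, it follows that
\[
\D[Q_x^{(0)}]=\int_{-\Lambda}^{\Lambda}\D\Big[\mathcal K_t(y)E_t\,\big(h^\top x-t\|x\|^2\big)-\mathcal K_t'(y)E_t\,x^\top(\alpha\Gamma)x\Big]dt .
\]

Replace $\mathcal K_t$ by $k_t=\zeta\mathcal K_t$, which satisfies $|k_t|_*+|k_t'|_*\lesssim\Lambda^4$. Then replace $\alpha\Gamma$ by $\nabla_hw$. By Proposition \ref{prop:density}(i), these two matrices differ by a rank-one matrix of norm $O(\Lambda\sqrt q)$. By \eqref{eq:kbound}, the resulting error is $O(\Lambda^C\sqrt q\,d\,n^{-2})$.

Define $U_{t,\tau}(h)=\nabla\mathcal M_t\big(th+\mathrm i\tau w(\rho,h)\big)$. By the chain rule,
\[
\delta(U_{t,\tau})=h^\top\nabla\mathcal M_t-t\tr\nabla^2\mathcal M_t-\mathrm i\tau\tr\big(\nabla^2\mathcal M_t\,\nabla_hw\big).
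\]
Comparing this with \eqref{eq:fourier}, we conclude that
\begin{equation}\label{eq:maindiv}
\D[Q_x^{(0)}]=\int_{-\Lambda}^\Lambda\int\hat k_t(\tau)\,\delta(U_{t,\tau})\,d\tau\,dt+O\big(\Lambda^C(1+q)\,d\,n^{-2}\big).
\end{equation}
The coefficient $\hat k_t(\tau)$ depends on $(\rho,h)$ through $\alpha$. We use only the deterministic bound $|\hat k_t(\tau)|\lesssim\Lambda^4(1+|\tau|)^{-51}$, so $\alpha$ is never differentiated.

\emph{Step 4: the variance bound.}
Let $\Pi$ be the Euclidean projection onto the convex set $\overline{\mathcal W}$, and let $\chi(h)=(1-\dist(h,\mathcal H))_+$. Both maps are 1-Lipschitz. For fixed $\rho$, $t$ and $\tau$, define
\[
\tilde U(h)=\chi(h)\,\nabla\mathcal M_t\big(th+\mathrm i\tau\,\Pi w(\rho,h)\big).
\]
This field is Lipschitz and compactly supported. It coincides with $U_{t,\tau}$ on the open set $\mathcal G$, so their divergences coincide there.

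On the support of $\chi$, the old design has norm at most $\|\bX^\circ\|+\|a\|\lesssim\Lambda$. So \eqref{eq:norm} gives $\|w\|\lesssim\Lambda^2\sqrt n$ for every $\rho$. Proposition \ref{prop:density}(i) then gives
\[
\|\nabla_hw\|_F^2\lesssim\Lambda^C(n+q).
\]
By Lemma \ref{lem:mgf} with $j=1$ and $j=2$, almost everywhere,
\[
\|\tilde U\|^2+\|\nabla\tilde U\|_F^2\lesssim\Lambda^C(1+|\tau|)^{98}\Big(\frac{d^2}{n^3}+\frac{d^2}{n^4}(n+q)\Big).
\]
Apply (F3) for each $\rho$, integrate over $\rho$, and use \eqref{eq:q}. This gives
\[
\E_{\rho,h}\big[\one_{\mathcal G}\,|\delta(U_{t,\tau})|\big]\lesssim\Lambda^C(1+|\tau|)^{49}\,d\,n^{-3/2}.
\]
Hence the integral in \eqref{eq:maindiv} has $L^1$ norm $O(\Lambda^Cd\,n^{-3/2})$ on $\mathcal G$. By \eqref{eq:q}, so do the error term in \eqref{eq:maindiv} and the two terms in \eqref{eq:rem}. \qed

\end{document}
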